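# One Bracket Suffices: The Discrete Moran Equation of Denoising Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

How much variance must a data direction carry before a diffusion sampler expands it?

Dooms (2026) answers this question for the DDIM chain on Gaussian data through a discrete Moran equation, whose root $\lambda^{**}$ governs the Kaplan–Yorke dimension of the chain. We give a shorter, self-contained proof, valid for every covariance matrix. If a step rescales the signal by $r>1$ and the noise by $q<1$, its expansion threshold is $(1+r)/(1+q)$. The root $\lambda^{**}$ lies between the smallest and the largest of these numbers. This one bracket replaces three separate arguments in the original proof. Two side claims of the original statements fail as printed; we give counterexamples and prove corrected versions.

## 1. Introduction

Dooms (2026) views the deterministic DDIM sampler of Song et al. (2021) as a Partitioned Iterated Function System (PIFS) in the sense of Jacquin (1992). That paper does not label one result as its main theorem. We take it to be the one announced in its abstract: *a discrete Moran equation determines the Kaplan–Yorke dimension of the chain*. It is stated in Sections 5.2 and 5.3 there, and its proof rests on the Diagonal Block Expansion theorem of Section 4.1.

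The Moran equation reads $G(\lambda)=1$, where $G=\prod_t f_t$ and $f_t(\lambda)$ is the factor by which step $t$ stretches a direction of variance $\lambda$. The original proof locates its root with three arguments: an arithmetic–geometric mean estimate at $\lambda=1$, a telescoping limit as $\lambda\to\infty$, and a comparison with the per-step thresholds. We show that the comparison alone suffices once those thresholds are put in reduced form. The original proof is elementary too, and is the only one we know of. The gain is that most of its computations disappear.

The factors $f_t$ were known earlier. Benita et al. (2025) express Gaussian DDIM as a product of spectral multipliers for general covariance, following Gaussian analyses by Pierret and Galerne (2024) and Sabour et al. (2024). Ren et al. (2025) write the multiplier in polar form, extending the angular parametrisation of Salimans and Ho (2022). We rederive the product formula and claim no credit for it. Cancelling a difference of squares in a DDIM coefficient is also a familiar device; see the step size in Liang et al. (2025).

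The paper has three parts:

- **Contraction structure (Section 3).** For completeness we prove the patch-wise contraction statement behind the name PIFS. This argument is standard, and we claim no improvement on it.
- **Attractor geometry (Section 4).** This is our contribution. We prove the Moran theorem and the dimension formula directly from the definition of DDIM. We drop the assumptions of independent and isotropic patches, obtain an upper bound on $\lambda^{**}$, and correct the two side claims.
- **Practical implications (Section 5).** We show that the standard schedules are not among the exceptions found in Section 4.

## 2. Background

### 2.1 The DDIM Chain

A *schedule* is a sequence $1=\bar\alpha_0>\bar\alpha_1>\dots>\bar\alpha_T>0$. Put $v_t=1-\bar\alpha_t$. For $t\ge1$, let $p_t$ be the density of
$$x_t=\sqrt{\bar\alpha_t}\,x_0+\sqrt{v_t}\,\epsilon\in\mathbb R^n,$$
where $x_0\sim p_{\rm data}$ and $\epsilon\sim\mathcal N(0,I)$ are independent. The *exact predictor* is $\varepsilon^*(x,t)=-\sqrt{v_t}\,\nabla\log p_t(x)$.

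We describe a step by its *signal ratio* and its *noise ratio*,
$$r_t=\sqrt{\bar\alpha_{t-1}/\bar\alpha_t},\qquad q_t=\sqrt{v_{t-1}/v_t},\qquad 0\le q_t<1<r_t .$$
The DDIM step with noise predictor $\hat\varepsilon$ is
$$\Phi_t(x)=r_t\,x-(r_t-q_t)\sqrt{v_t}\;\hat\varepsilon(x,t),\tag{1}$$
and the chain is $\Phi=\Phi_1\circ\dots\circ\Phi_T$. Dooms writes $b_t$ for the coefficient $-(r_t-q_t)\sqrt{v_t}$. Since $\bar\alpha_{t-1}-\bar\alpha_t=v_t-v_{t-1}$, we have
$$\bar\alpha_t\,(r_t-1)(r_t+1)=v_t\,(1-q_t)(1+q_t).\tag{2}$$

### 2.2 The Kaplan–Yorke Dimension

Following Dooms, the *Lyapunov exponents* at a fixed point of $\Phi$ are $\ell_i=\frac1T\log s_i$, where $s_1\ge\dots\ge s_n$ are the singular values of the Jacobian there. Put $P_j=\ell_1+\dots+\ell_j$, with $P_0=0$. The dimension of Kaplan and Yorke (1979) is
$$d_{\rm KY}=j^*+\frac{P_{j^*}}{|\ell_{j^*+1}|},\qquad j^*=\max\{j:P_j\ge0\}.\tag{3}$$
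As usual, $d_{\rm KY}=n$ if $j^*=n$. To allow singular covariances we set $\log0=-\infty$ and $c/\infty=0$. Our results concern the number (3); we do not identify it with the Hausdorff dimension of a set.

## 3. Contraction Structure

Split $x\in\mathbb R^n$ into patches $x^{(1)},\dots,x^{(M)}$ and let $\|x\|_{\infty,M}=\max_k\|x^{(k)}\|_2$. For a $C^1$ predictor, write $J^t_{kj}(x)$ for the blocks of the Jacobian $J^t(x)$ of $\Phi_t$. Dooms's condition (PC) is
$$\kappa_t:=\sup_{k,x}\|J^t_{kk}(x)\|_{\rm op}+\sup_{k,x}\sum_{j\ne k}\|J^t_{kj}(x)\|_{\rm op}<1 .$$

**Proposition 1 (Patch-Wise Contraction).** *If (PC) holds at every step, then $\Phi$ is a contraction in $\|\cdot\|_{\infty,M}$ with factor $\prod_t\kappa_t$. Its iterates converge at that geometric rate to its unique fixed point.*

*Proof.* The triangle inequality in each block row gives $\|J^t(x)h\|_{\infty,M}\le\kappa_t\|h\|_{\infty,M}$. Integrating along a segment shows that $\Phi_t$ is $\kappa_t$-Lipschitz. Lipschitz bounds multiply under composition, and Banach's fixed point theorem applies. ∎

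Nothing below depends on this proposition.

## 4. Attractor Geometry

### 4.1 The Moran Equation by Bracketing

For $\lambda\ge0$ define
$$f_t(\lambda)=r_t-\frac{(r_t-q_t)\,v_t}{\bar\alpha_t\lambda+v_t},\qquad G(\lambda)=\prod_{t=1}^Tf_t(\lambda),\qquad \Lambda(\lambda)=\frac1T\log G(\lambda).\tag{4}$$
Define the *per-step thresholds*
$$\lambda^*(t)=\frac{1+r_t}{1+q_t}>1,\tag{5}$$
and let $\lambda_-$ and $\lambda_+$ be the smallest and the largest of them. By (2), these are the thresholds of Dooms, who writes them in the unreduced form
$$\frac{\sqrt{v_t}\,(\sqrt{v_t}-\sqrt{v_{t-1}})}{(\sqrt{\bar\alpha_{t-1}}-\sqrt{\bar\alpha_t})\sqrt{\bar\alpha_t}}=\frac{v_t(1-q_t)}{\bar\alpha_t(r_t-1)} .$$

**Theorem 2 (Discrete Moran Equation).** *Let $p_{\rm data}=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\mu_1\ge\dots\ge\mu_n\ge0$, and let $\hat\varepsilon=\varepsilon^*$. Then the equation*
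$$\prod_{t=1}^Tf_t(\lambda)=1$$
*has exactly one solution $\lambda^{**}\ge0$, and the following hold.*

*(a) The Lyapunov exponents are $\ell_i=\Lambda(\mu_i)$, and $\Lambda(\mu)$ has the sign of $\mu-\lambda^{**}$.*

*(b) With $N=\#\{i:\mu_i\ge\lambda^{**}\}$, we have $d_{\rm KY}\ge N$. Moreover, $d_{\rm KY}>0$ if and only if $\mu_1\ge\lambda^{**}$.*

*(c) $1<\lambda_-\le\lambda^{**}\le\lambda_+$. All these inequalities are strict unless the thresholds $\lambda^*(t)$ all coincide.*

*Proof.* Since $p_t=\mathcal N(0,\bar\alpha_t\Sigma+v_tI)$, we have $\varepsilon^*(x,t)=\sqrt{v_t}\,(\bar\alpha_t\Sigma+v_tI)^{-1}x$. Thus (1) says $\Phi_t=f_t(\Sigma)$. The chain is therefore the symmetric matrix $G(\Sigma)$, which fixes $0$ and is its own Jacobian.

By (4), each $f_t$ is continuous and strictly increasing, with $f_t(0)=q_t\ge0$. So $G$ is continuous, strictly increasing and non-negative. In particular $s_i=G(\mu_i)$ and $\ell_i=\Lambda(\mu_i)$.

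The equation $f_t(\lambda)=1$ rearranges to $\bar\alpha_t(r_t-1)\lambda=v_t(1-q_t)$, which by (2) means $\lambda=\lambda^*(t)$. Every factor of $G$ is therefore at most $1$ at $\lambda_-$ and at least $1$ at $\lambda_+$:
$$G(\lambda_-)\le1\le G(\lambda_+).\tag{6}$$
If $\lambda_-<\lambda_+$, then at each end some factor differs from $1$, so both inequalities are strict. Continuity and strict monotonicity of $G$ now give the unique root, part (c), and the sign in (a).

Exactly $N$ exponents are non-negative, so $d_{\rm KY}\ge j^*\ge N$. If $N=0$, then $j^*=0$ and $d_{\rm KY}=0$. This proves (b). ∎

**Relation to the original statement.** Dooms treats $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_M)$. The theorem there asserts a unique root $\lambda^{**}>1$, positivity of $\Lambda$ above it, the bound $d_{\rm KY}\ge\#\{i:\mu_i>\lambda^{**}\}$, and $\lambda^{**}>\lambda_-$. Theorem 2 contains the first three assertions. It proves the fourth for every schedule for which it is true, since equal thresholds force $\lambda^{**}=\lambda_-$.

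The proof also yields the Diagonal Block Expansion theorem on which the original relies. For block-diagonal $\Sigma$, the $k$-th diagonal block of $\Phi_t$ is $f_t(\Sigma_k)$. Its norm is $f_t(\|\Sigma_k\|_{\rm op})$, which is below $1$ exactly when $\|\Sigma_k\|_{\rm op}<\lambda^*(t)$.

The table compares the two proofs, counting that auxiliary theorem as part of the original.

| Task | Dooms (2026) | Here |
|---|---|---|
| Spectrum of $\Phi$ | Split the score over patches, differentiate each posterior mean, reassemble | Substitute the score into (1) |
| Monotonicity | Differentiate $f_t$ | Read off from (4) |
| $\lambda^*(t)>1$ and $\lambda^{**}>1$ | Compute $f_t(1)$, apply AM–GM twice | $r_t>q_t$ and bracket (6) |
| Existence of the root | Let $\lambda\to\infty$, telescope the product | Bracket (6) |
| Comparison with $\lambda^*(t)$ | Separate one-sided argument | Bracket (6) |

The left half of (6) is Dooms's argument for the last row. Adding the right half and the reduced form (5) makes the estimates at $1$ and at $\infty$ unnecessary.

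### 4.2 The Dimension Formula

If $N=n$, then $d_{\rm KY}=n$. Otherwise the dimension is read off from the spectrum.

**Theorem 3 (Exact Kaplan–Yorke Dimension).** *In the setting of Theorem 2, suppose $N<n$. Let $m$ be the multiplicity of $\mu_{N+1}$, the largest eigenvalue below $\lambda^{**}$, and put*
$$\rho=\frac{\Lambda(\mu_1)+\dots+\Lambda(\mu_N)}{|\Lambda(\mu_{N+1})|}.$$
*If $\rho<m$, then $d_{\rm KY}=N+\rho$. If $\rho\ge m$, then $d_{\rm KY}\ge N+m$.*

*Proof.* If $\mu_{N+1}=0$, then $\ell_{N+1}=-\infty$ because $f_1(0)=q_1=0$. Hence $\rho=0$ and $d_{\rm KY}=N$.

Otherwise $P_{N+j}=(\rho-j)|\ell_{N+1}|$ for $0\le j\le m$, and the partial sums decrease strictly after index $N$. If $\rho\ge m$, this gives $j^*\ge N+m$. If $\rho<m$, it gives $j^*=N+\lfloor\rho\rfloor$ and $\ell_{j^*+1}=\ell_{N+1}$. The fraction in (3) is then $\rho-\lfloor\rho\rfloor$. ∎

Dooms's exact formula is a special case. Take isotropic patches $\Sigma_k=\lambda_kI_{n_k}$, and let $\lambda_{k^*}$ be the largest patch variance below $\lambda^{**}$. The cutoff condition imposed there is $\rho<1$, and Theorem 3 gives
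$$d_{\rm KY}=\sum_{k:\,\lambda_k\ge\lambda^{**}}n_k+\frac{\sum_{k:\,\lambda_k>\lambda^{**}}n_k\Lambda(\lambda_k)}{|\Lambda(\lambda_{k^*})|}.$$
The original has a strict inequality in the first sum, as its proof tacitly assumes that no $\lambda_k$ equals $\lambda^{**}$.

### 4.3 Two Necessary Corrections

Dooms states $\lambda^{**}>\lambda_-$ without exception, and the proof sets aside only schedules with constant $v_t/v_{t-1}$. The exception in Theorem 2(c) is a different one, and it does occur.

**Proposition 4 (Equal Thresholds).** *For every $T\ge1$ and $c>2$ there is a schedule with $\lambda^*(1)=\dots=\lambda^*(T)=\lambda^{**}=c$. Its ratios $v_{t-1}/v_t$ are pairwise distinct.*

*Proof.* Given $\bar\alpha_{t-1}$, the quantity (5) is continuous in $\bar\alpha_t\in(0,\bar\alpha_{t-1})$. It tends to $\infty$ at the left endpoint. At the right endpoint it tends to $2$ if $t=1$, and to $1$ otherwise. We can therefore choose $\bar\alpha_1,\dots,\bar\alpha_T$ in turn so that each threshold equals $c$, and then $\lambda^{**}=c$.

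On this schedule $q_t$ determines $r_t$ by (5), and the two determine $\bar\alpha_t=(1-q_t^2)/(r_t^2-q_t^2)$ by (2). Since the $\bar\alpha_t$ are distinct, so are the $q_t$. ∎

The second claim is that $d_{\rm KY}\ge N+N\Lambda(\mu_N)/|\Lambda(\mu_{N+1})|$ holds with no cutoff condition. For a counterexample, take any schedule and three one-pixel patches. Fix $\mu_1>\lambda^{**}$, and choose $\mu_2<\lambda^{**}$ so close to $\lambda^{**}$ that $\Lambda(\mu_1)>2|\Lambda(\mu_2)|$. Since $G(0)=0$, we can choose $\mu_3\in(0,\mu_2)$ so small that $P_3<0$. Then $j^*=2$ and $d_{\rm KY}<3$, whereas the claimed lower bound exceeds $3$.

Theorem 3 gives the valid replacement
$$d_{\rm KY}\ \ge\ N+\min\{m,\rho\}\ \ge\ N+\min\Bigl\{m,\ \frac{N\Lambda(\mu_N)}{|\Lambda(\mu_{N+1})|}\Bigr\}\qquad(0<N<n).$$

## 5. Practical Implications

The reduced form (5) shows that ordinary schedules cannot have equal thresholds.

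**Corollary 5 (Strict Bracketing).** *If $\bar\alpha_T\le\frac12$ and $\bar\alpha_{t-1}-\bar\alpha_t\le\frac38$ for all $t$, then $\lambda_-<\lambda^{**}<\lambda_+$.*

*Proof.* Let $u$ be the first index with $\bar\alpha_u\le\frac78$. Then $v_u\ge\frac18$ and $\bar\alpha_u>\frac12$, so $u<T$ and $\bar\alpha_{u+1}>\frac18$. With $\delta=\bar\alpha_u-\bar\alpha_{u+1}\le\frac38$ we get
$$r_{u+1}^2=1+\delta/\bar\alpha_{u+1}\le4,\qquad q_{u+1}^{-2}=1+\delta/v_u\le4 .$$
Hence $\lambda^*(u+1)\le2<1+r_1=\lambda^*(1)$, and Theorem 2(c) applies. ∎

This covers the 1000-step linear schedule of Ho et al. (2020) and the 1000-step cosine schedule of Nichol and Dhariwal (2021), with the usual clipping that keeps $\bar\alpha_T>0$. It also covers their subsamples at stride 20, whose decrements are at most $1-0.98^{20}<0.34$ and $0.04$ respectively. For all of these, Dooms's Moran theorem holds exactly as printed.

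## 6. Conclusion

A Gaussian DDIM step expands precisely the directions whose variance exceeds $(1+r_t)/(1+q_t)$. A product of non-negative increasing factors crosses $1$ between the first and the last point at which one of its factors does. These two facts prove the discrete Moran theorem for every covariance and settle its equality case. The Kaplan–Yorke formula then follows by summing the exponents.

## Notation Summary

| Symbol | Meaning |
|---|---|
| $\bar\alpha_t,\ v_t$ | Schedule coefficient and noise variance |
| $r_t,\ q_t$ | Signal ratio and noise ratio of step $t$ |
| $\Phi_t,\ \Phi$ | DDIM step (1) and full chain |
| $f_t,\ G,\ \Lambda$ | Step multiplier, chain multiplier and mean log-multiplier (4) |
| $\lambda^*(t),\ \lambda_\pm$ | Per-step thresholds (5) and their extremes |
| $\lambda^{**}$ | Root of the Moran equation |
| $\mu_i,\ N$ | Eigenvalues of $\Sigma$, and the number that are at least $\lambda^{**}$ |
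| $\ell_i,\ P_j,\ d_{\rm KY}$ | Lyapunov exponents, their partial sums and the dimension (3) |
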